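# Minimax Rates for Nonparametric Smoothing with an Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax integrated squared error for estimating $E(Z\mid X)$ when the sample also contains an auxiliary variable $Y$. We assume that $E(Z\mid X,Y)$ is Hölder smooth, and that $(X,Y)$ has a density on a cube which is bounded above and below and Hölder smooth in $x$. No Markov property is assumed. The result covers all dimensions and smoothness orders, every residual variance between zero and one, and any number of additional observations of $(X,Y)$. The auxiliary variable can improve the rate by a power of the sample size. For example, let $Z$ be an $\alpha$-smooth function of a uniform $X\in\mathbb R^{d_1}$ and an independent $Y\in\mathbb R^{d_2}$. Then the whole curve $E(Z\mid X)$ is root-$n$ estimable if $4\alpha^2>d_1(d_1+d_2)$, and is not if $4\alpha^2<d_1(d_1+d_2)$. With additional pairs the rate has up to five regimes. It is attained, for known smoothness and noise bounds, by a smoother that learns from the pairs in which directions to smooth.

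## 1. INTRODUCTION

The optimal rates for estimating a smooth conditional mean $m(x)=E(Z\mid X=x)$ from observations of $(X,Z)$ go back to Stone [10]. Often the sample contains a further variable $Y$ that will not be available at the time of prediction. It may be the true value of a mismeasured predictor, an early outcome, or the remaining inputs of a computer experiment.

Chen [4] asked how such a variable should be used. He estimated $f(x,y)=E(Z\mid X=x,Y=y)$, smoothed the fitted values on $X$, and showed that this improves the constant in the mean squared error of the Nadaraya–Watson estimator. Xia and Wainwright [14] analysed the same two-stage principle for general learners when many responses are missing. Yamane *et al.* [15] and Mehta and Harchaoui [7] studied it for unlinked samples of $(X,Y)$ and $(Y,Z)$. The closest minimax result is that of Su, Zhou and Huang [11], for scalar $Y$, a fixed noise level and no density condition on $(X,Y)$. In their model the error of estimating the whole of $f$ limits what two stages can achieve.

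This paper determines how much $Y$ is worth when, as in [4], the pair $(X,Y)$ has a density $p(x,y)$ that is smooth in $x$. We assume that $p$ is bounded above and below on a cube and that $f$ is Hölder smooth. We observe $N$ independent pairs $W_i=(X_i,Y_i)$, and the response $Z_i$ for the first $n\le N$ of them. The setting of [4] is $N=n$. We obtain the minimax rate, up to logarithms, as a function of $n$, $N$ and the residual variance.

Two observations lead to the estimators. Both start from
$$m(x)=\mu(x)/p_X(x),\qquad \mu(x)=\int f(x,y)p(x,y)\,dy .$$
First, the two factors of the integrand need not be smoothed at the same resolution. Given a preliminary estimate $\check f$ and smoothing kernels $K_{j_1},K_{j_2}$, consider
$$\hat\mu(x)=\operatorname{ave}\{K_{j_1}(x,X_i)\check f(x,Y_i)\}+\operatorname{ave}\{K_{j_2}(x,X_i)(Z_i-\check f(W_i))\}.\tag{1}$$
The first average smooths only $p$. It is related to marginal integration [6], and has the form that was examined and set aside in [4, Section 4]. The second is a residual correction of the kind used in [9], and its variance is small when $Y$ explains $Z$ well. For complete data, (1) turns out to be rate optimal up to logarithms.

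Second, an error in the estimate of $f$ reaches $\mu$ only through the integral operator with kernel $p$. The leading left singular spaces of this operator can be learned from the pairs alone, even at resolutions at which $p$ itself cannot be estimated. The responses are then needed only for the coordinates in those spaces. This gives the optimal rate in the remaining cases.

Section 2 states the results. Section 3 defines the estimators and works out an example. Section 4 summarizes, and Section 5 contains the conditions and proofs.

## 2. THE MINIMAX RATE

Let $X\in[0,1]^{d_1}$ and $Y\in[0,1]^{d_2}$, with $d_1,d_2\ge1$ and $d=d_1+d_2$. Conditions (C1)–(C3) of Section 5 say that:

- $f$ has smoothness $\alpha_1$ in $x$ and $\alpha_2$ in $y$;
- $p$ is bounded above and below and has smoothness $\beta$ in $x$;
- $\operatorname{Var}(Z\mid X,Y)\le\sigma^2$.

The value $\beta=\infty$ means that $X$ is uniform and independent of $Y$. Let
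$$\mathcal R=\inf_{\hat m}\ \sup E\int(\hat m(x)-m(x))^2dx,$$
where the supremum is over all laws satisfying these conditions. Put
$$a_1=\frac{\alpha_1}{d_1},\qquad \frac1a=\frac{d_1}{\alpha_1}+\frac{d_2}{\alpha_2},\qquad b=\frac{\beta}{d_1},\qquad \lambda=\frac a{a_1},\qquad a_0=\min(a_1,b).$$
The responses enter the rate only through the effective sample size
$$\nu=\frac{n}{\sigma^2+n^{-2a}} .$$
With $\gamma=2b-2a(4b+1)$, define
$$r_f=\nu^{-2a_1/(2a_1+1)},\qquad r_p=N^{-2b/(2b+1)},\qquad r_0=(N^{-2a}\nu^{-2b})^{1/(2b+1)},$$
$$r_1=\begin{cases}(N^{-4a}\nu^{-\gamma})^{1/(\gamma+1)},&\gamma>0,\\ 0,&\gamma\le0,\end{cases}\qquad r_2=(N^{\lambda-2a}\nu^{-2b-1})^{1/(2b+2)},$$
and
$$r=r_f+r_p+\min\{r_0,\ r_1+r_2\}.\tag{2}$$
For $\beta=\infty$, set $r_p=1/N$ and omit the last term. Constants depend only on the dimensions, the smoothness orders and the bound $M$ in the conditions.

**Theorem 2.1.** *Under (C1)–(C3) there are constants $C,n_0$ such that, for all $N\ge n\ge n_0$ and all $\sigma\in[0,1]$,*
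$$(\log n)^{-C}\,r\ \le\ \mathcal R\ \le\ (\log n)^{C}\,r .$$

The next theorem compares this with what can be done without $Y$.

**Theorem 2.2.** *Assume (C1)–(C3) and $\sigma\in[0,1]$.*

(i) *The estimator based on (1) has risk at most $Cr_p+(\log n)^C\nu^{-2a_0/(2a_0+1)}$. If $\nu\ge N/2$ or $\alpha_1\le\beta$, and in particular if $N=n$, then $r\asymp r_f+r_p$ and this estimator attains $r$ up to logarithms.*

(ii) *The minimax risk of estimators that use only $(X_i,Z_i)$, $i\le n$, is of exact order $n^{-2a_0/(2a_0+1)}$, whatever the value of $\sigma$.*

(iii) *Let $N=n$ and $\sigma=n^{-s}$, $0\le s\le\infty$. Up to logarithms, $\mathcal R$ is $n^{-e}$ with*
$$e=\min\Big\{\frac{2b}{2b+1},\ \big(1+2\min(s,a)\big)\frac{2a_1}{2a_1+1}\Big\}.$$
*Thus $Y$ improves the exponent if and only if $s>0$ and $\alpha_1<\beta$.*

**Theorem 2.3.** *Assume (C1)–(C3) with $N=n$, $\sigma=0$, $\beta=\infty$ and $\alpha_1=\alpha_2=\alpha$. If $4\alpha^2>d_1d$, then $\mathcal R\asymp1/n$. If $4\alpha^2<d_1d$, then $\mathcal R\ge n^{-1+\epsilon}$ for some $\epsilon>0$ and all large $n$.*

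*Remarks.* 1. The quantity $\sigma^2+n^{-2a}$ adds to the noise the part of $f$ that varies between the design points. The same quantity governs the estimation of a single integral; see Blanchet *et al.* [1]. Here the hardest perturbations can be narrower than the spacing of the design, so nearby noiseless observations might reveal them. Lemma 5.5 shows that this gains at most a logarithmic factor.

2. Two-stage smoothing imitates an oracle that smooths the values $f(X_i,Y_i)$ on $X_i$. When $\sigma=0$ this oracle is subject to Theorem 2.2(ii), so (1) beats it by a power of $n$ if $\alpha_1<\beta$. Remarks 6 and 7 of [4] find little or no benefit from two-stage smoothing when $Z=f(X,Y)$ and $X,Y$ are independent. Theorem 2.3 shows that this is a limitation of the method. For a uniform scalar $X$ and $\alpha=2$, the risk falls from $n^{-4/5}$ to $n^{-1}$ whenever $d_2\le14$.

3. Let $\sigma=1$ and $\beta<\alpha_1$. In the larger model of [11] the rate is, up to logarithms, $n^{-2a/(2a+1)}+r_p$ if $a\ge b$, and additional pairs do not improve the exponent if $a<b$. Under (C1) both conclusions change. If $a\ge b$, then $r_0\le r_p$, so $r\asymp r_f+r_p$, which does not involve the dimension of $Y$. If $a<b$, the exponent improves as soon as $N\ge n^{1+\epsilon}$.

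4. The last term of (2) comes from fine oscillations of $f$ that are aligned with oscillations of $p$. Smoothing their effect in all directions costs $r_0$. The pairs can identify the relevant directions unless the oscillations of $p$ are too weak to detect, which gives $r_1$, or are spread evenly over many directions, which gives $r_2$.

5. The lower bounds $r_f$ and $r_p$ use densities with uniformly bounded derivatives of each order in $y$. Theorems 2.2 and 2.3 therefore persist if $p$ is also assumed smooth in $y$.

6. For $\sigma=0$ and known $p\equiv1$, the problem is parametric integration. For integer $\alpha_1=\alpha_2=\alpha>d_1/2$, Heinrich and Sindambiwe [5] obtain squared error $n^{-(2\alpha+d_2)/d}$, up to logarithms, when the evaluation points may be chosen. Our lower bound $r_f$ holds with $p\equiv1$. It shows that independent uniform points lose $d_1d_2/\{d(2\alpha+d_1)\}$ in the exponent.

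## 3. THE ESTIMATORS AND AN EXAMPLE

Fix an integer $q$ exceeding $\alpha_1$, $\alpha_2$ and, if it is finite, $\beta$. We use two families of piecewise polynomials.

- $U_j$ consists of the functions of $x$ that have coordinate degree at most $2q$ on each dyadic cube of side $2^{-j}$. Write $J=2^{jd_1}$, and let $K_j$ be the projection kernel of $U_j$. Let $\psi_j$ be the vector of an orthonormal basis of $U_{j+1}\ominus U_j$, each element supported in one cube of side $2^{-j}$. Fix $C_0\ge2$ such that its length is at most $C_0J$.
- $V_t$ consists of the functions of $(x,y)$ that have coordinate degree at most $q$ on each dyadic box with sides $2^{-\lceil t/\alpha_1\rceil}$ in $x$ and $2^{-\lceil t/\alpha_2\rceil}$ in $y$. Write $T=2^{t/a}$. The number of boxes is of order $T$, and the number of their $x$-cubes is of order $T^\lambda$. Let $\chi_t$ be the boxwise product orthonormal basis and $\Pi_t$ the projection on $V_t$, with $\Pi_{-1}=0$.

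Orthogonality refers to Lebesgue measure, and we identify a function with its coefficient vector.

Take two disjoint groups of $\lfloor n/4\rfloor$ triples, numbered 1 and 2. Divide the remaining pairs into five nearly equal groups, numbered 3 to 7. Write $\mathbb P_k$ for the average over group $k$.

Let $\tilde f$ be the least squares fit to group 1 in $V_t$, for the largest $t$ with $T\le n/\log^2n$, truncated to $[-M,M]$. Choose $j_1$ with $2^{j_1d_1}\asymp N^{1/(2b+1)}$, and let $\hat p_X(x)$ be $\mathbb P_3K_{j_1}(x,X)$ truncated to $[1/M,M]$. In all cases $\hat m=\hat\mu/\hat p_X$.

**Case A: $\nu\ge N/2$ or $\alpha_1\le\beta$.** Use (1), with the two averages taken over groups 3 and 2 respectively. Take $2^{j_2d_1}\asymp\nu^{1/(2a_0+1)}$, and let $\check f$ be the $L_2$ projection of $\tilde f$ on the compact convex class defined by (C2).

**Case B: $\nu<N/2$ and $\beta<\alpha_1$.** Once $N$ reaches a sufficiently large fixed power of $n$, we have $r_p+r_0\le r_f$. We discard any pairs beyond that number, so that $\log N\asymp\log n$. Put
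$$v(T)=\min(1,T/N)/\nu .$$
Let $t_0$ be the largest $t$ with $T\le N/\log^2n$. Let $t_1$ be the smallest $t$ with $4^{-t}\le r_f$, and let $j_0=\lceil t_1/\alpha_1\rceil$.

*Step 1.* For a function $e$ of $w=(x,y)$, estimate $\int efp$ by
$$\Lambda(e)=\mathbb P_2\{e(W)(Z-\tilde f(W))\}+\mathbb P_3\{e(W)\tilde f(W)\}.$$

*Step 2.* Split group 4 into $k_0=\lceil C_1\log n\rceil$ batches, where $C_1$ is a large constant. Let $\hat G_k$ be the average of $\chi_{t_0}\chi_{t_0}^\top$ over batch $k$. Starting from zero, iterate in $V_{t_0}$:
$$\hat f^{(k)}=\hat f^{(k-1)}+M^{-1}\{\Lambda(\chi_{t_0})-\hat G_k\hat f^{(k-1)}\}.$$
Put $\hat f=\hat f^{(k_0)}$ and $\hat h_t=(\Pi_t-\Pi_{t-1})\hat f$.

*Step 3.* For $j_0\le j<j_1$ and $t\le t_1$, let $\hat\Gamma_{jt}$ be the symmetric part of
$$(\mathbb P_5\psi_j\chi_t^\top)(\mathbb P_6\psi_j\chi_t^\top)^\top .$$
Let $P_{jt}$ project on the eigenvectors belonging to its $R_t=\lceil C_0r/v(T)\rceil$ largest eigenvalues, or on all eigenvectors if there are fewer. Put $P_{jt}=0$ for $t>t_1$. Let $P_j^*$ project on the sum of the ranges of $P_{jt}$, $t\ge t_0$.

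*Step 4.* With $\hat\theta_j(h)=\mathbb P_7\{\psi_j(X)h(W)\}$, set
$$\hat\mu(x)=\Lambda(K_{j_0}(x,\cdot))+\sum_{j_0\le j<j_1}\psi_j(x)^\top\Big[\sum_{t=0}^{t_0}P_{jt}\hat\theta_j(\hat h_t)+P_j^*\{\Lambda(\psi_j)-\hat\theta_j(\hat f)\}\Big].\tag{3}$$

The first stage is deliberately undersmoothed. Step 3 uses a fact known from subspace estimation [2, 3]: the left singular spaces of a wide matrix can be recovered under noise that hides the right ones.

As an example, let $d_1=1$, $d_2=31$, $\alpha_1=\alpha_2=1$, $\beta=1/4$ and $N=\nu^\kappa$. Table I evaluates (2). Each of the five terms determines the rate on an interval of $\kappa$. The term $r_0$ alone would reach the final exponent $2/3$ only at $\kappa=8$.

**TABLE I.** The exponent $e$ in $r\asymp\nu^{-e}$

| $\kappa$ | $[1,\frac87]$ | $[\frac87,\frac{16}{13}]$ | $[\frac{16}{13},\frac{96}{23}]$ | $[\frac{96}{23},\frac{16}3]$ | $[\frac{16}3,\infty)$ |
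|---|---|---|---|---|---|
| Term | $r_p$ | $r_0$ | $r_1$ | $r_2$ | $r_f$ |
| $e$ | $\kappa/3$ | $(\kappa+8)/24$ | $(\kappa+3)/11$ | $(\kappa+48)/80$ | $2/3$ |

## 4. SUMMARY

Under (C1)–(C3), formula (2) gives the value of an auxiliary variable up to logarithmic factors. With complete data, the exponent improves exactly when the residual variance is polynomially small and $p$ is smoother in $x$ than $f$ is. With additional pairs, learning the directions of dependence between $X$ and $Y$ yields further regimes.

We have not determined the logarithmic factors, and the estimators use the parameters of the class. If $p$ is also assumed smooth in $y$, the last term of (2) remains an upper bound, but we do not claim that it remains sharp.

## 5. ASSUMPTIONS AND PROOFS

Let $H(\alpha,M)$ contain the functions whose derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded by $M$, and whose derivatives of order $k$ are Hölder with exponent $\alpha-k$ and constant $M$. Fix $M\ge2$, $\alpha_1,\alpha_2\in(0,\infty)$ and $\beta\in(0,\infty]$.

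**(C1)** $W$ has a density $p$ on $[0,1]^d$ with $1/M\le p\le M$, and $p(\cdot,y)\in H(\beta,M)$ for every $y$. For $\beta=\infty$, the last requirement is that $p$ does not depend on $x$.

**(C2)** $f(\cdot,y)\in H(\alpha_1,M)$ for every $y$, and $f(x,\cdot)\in H(\alpha_2,M)$ for every $x$.

**(C3)** $\operatorname{Var}(Z\mid X,Y)\le\sigma^2$.

We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le\ell^CB$, where $\ell=\log n$ and $n$ is large. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

We use some standard facts about piecewise polynomials. The projections on $U_j$ and $V_t$ are uniformly bounded in the supremum norm, and
$$|\psi_j(x)|^2\lesssim J,\qquad|\chi_t(w)|^2\lesssim T,\qquad\|f-\Pi_tf\|_\infty\lesssim2^{-t}=T^{-a}.$$
The last bound follows by projecting in $x$ and in $y$ in turn.

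We also use the matrix Bernstein inequality [12, Theorem 1.6]. Suppose a random matrix $\Xi$ has at most $D$ rows and columns, $\|\Xi\|\le U$, and $\|E\Xi\Xi^\top\|,\|E\Xi^\top\Xi\|\le V$. Then the mean $\bar\Xi$ of $k$ independent copies satisfies, with probability at least $1-2De^{-z}$,
$$\|\bar\Xi-E\Xi\|\lesssim\sqrt{Vz/k}+Uz/k.\tag{4}$$

For finite $b$, define
$$Q_1=\sup_{J,T\ge1}\min\{Jv(T),\ J^{-2b}T^{-2a},\ T^{-2a}\sqrt{JT}/N\},$$
$$Q_2=\sup_{J,T\ge1}\min\{Jv(T),\ J^{-2b}T^{-2a},\ J^{-2b-1}T^{\lambda-2a}\},$$
where $J$ and $T$ range over the real numbers.

**Lemma 5.1.** *For any $\nu,N\ge1$, $\ r/4\le\max(r_f,r_p,Q_1,Q_2)\le r$.*

*Proof.* Let $z>\max(r_f,r_p)$ be the value of one of the two minima at $(J,T)$. The first two entries give $z^{2b+1}\le T^{-2a}v(T)^{2b}$. The right side is monotone on $[1,N]$, decreasing on $[N,\infty)$, and at most $r_p^{2b+1}$ at $T=1$. Hence $z\le r_0$.

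For $Q_2$ we also have $z^{2b+2}\le T^{\lambda-2a}v(T)^{2b+1}$ and $T<T_f:=r_f^{-1/(2a)}$. This right side is monotone on each side of $N$. It is at most $r_p^{2b+2}$ at $T=1$. It is at most $r_f^{2b+2}$ at $T_f$, because $T_f^\lambda=\nu r_f$ and $1/\nu\le r_f$. Hence $z\le r_2$. Conversely, if $z=\min(r_0,r_2)\ge1/\nu$, the choice $J=z\nu$, $T=N$ shows that $Q_2\ge z$.

For $Q_1$, the last two entries give $z^{4b+1}\le T^\gamma N^{-4b}$. If $\gamma\le0$, this contradicts $z>r_p$. If $\gamma>0$, then $a<1/4$, and the identity
$$(J/\nu)^\gamma\,(J^{-2b}T^{-2a})^{1-4a}\,(T^{-2a}\sqrt{JT}/N)^{4a}=r_1^{\gamma+1}$$
gives $z\le r_1$. Conversely, let $z=\min(r_0,r_1)\ge1/\nu$. Take $J=z\nu$ and define $T$ by $J^{-2b}T^{-2a}=z$. Then $T\ge N$ because $z\le r_0$, and the identity shows that the third entry is at least $z$. Thus $Q_1\ge z$.

Values below $1/\nu$ are at most $r_f$, so the lemma follows. ∎

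**Lemma 5.2.** *We have $\sup_wE(\tilde f(w)-f(w))^2\lessapprox n/\nu$. In Case B, for every fixed $e\in L_2$,*
$$E\Big(\Lambda(e)-\int efp\Big)^2\lessapprox\|e\|^2/\nu .$$

*Proof.* Apply (4) with $z$ a small multiple of $\ell^2$. The empirical Gram matrix of $\chi_t$ in group 1 is then at least $I/(2M)$, except with probability $O(ne^{-c\ell^2})$.

On this event, the conditional variance of the fit at $w$ is $O(\sigma^2T/n)$. Suppose the box containing $w$ has $n_w$ observations. Least squares contracts the empirical norm on that box, so the squared conditional bias is $O(4^{-t}(1+Tn_w/n))$. Taking expectations, and using the truncation on the exceptional event, gives the first claim.

Given $\tilde f$, the estimator $\Lambda(e)$ is unbiased. Its expected conditional variance is at most
$$\frac Cn\int e^2\{\sigma^2+E(\tilde f-f)^2\}+\frac CN\|e\|^2,$$
and $N>\nu$ in Case B. ∎

Let $f^\circ$ be the $L_2(p)$ projection of $f$ on $V_{t_0}$. Arguing box by box, we have $\|f^\circ\|_\infty\lesssim1$ and $\|f-f^\circ\|\lesssim2^{-t_0}$. For a random vector $\xi$, put $[\xi]=\sup_{|u|=1}\{E(u^\top\xi)^2\}^{1/2}$.

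**Lemma 5.3.** *In Case B, $[\hat f-f^\circ]^2\lessapprox1/\nu$.*

*Proof.* Let $G=E\chi_{t_0}\chi_{t_0}^\top$ and $e_k=\hat f^{(k)}-f^\circ$. Then
$$e_k=(I-G/M)e_{k-1}+M^{-1}\{\Lambda(\chi_{t_0})-Gf^\circ\}-M^{-1}(\hat G_k-G)\hat f^{(k-1)} .$$
Here $\|I-G/M\|\le1-M^{-2}$, and $[\Lambda(\chi_{t_0})-Gf^\circ]^2\lessapprox1/\nu$ by Lemma 5.2. Batch $k$ is independent of $\hat f^{(k-1)}$, so
$$[(\hat G_k-G)\hat f^{(k-1)}]^2\lesssim\frac\ell N\sup_wE\hat f^{(k-1)}(w)^2\lesssim\frac\ell N\big(1+2^{t_0/a}[e_{k-1}]^2\big).$$
Since $2^{t_0/a}\ell/N\le1/\ell$, for large $n$ we obtain
$$[e_k]\le(1-M^{-2}/2)[e_{k-1}]+\ell^C\nu^{-1/2}.$$
Iterate from $[e_0]\lesssim1$, with $C_1$ large. ∎

Put $\theta_j(h)=E\psi_j(X)h(W)$, so that $|\theta_j(h)|\le M\|h\|$. On $V_t$ this map has the matrix $A_{jt}=E\psi_j\chi_t^\top$.

**Lemma 5.4.** *In Case B, for $j_0\le j<j_1$ and $t\le t_1$,*
$$\|A_{jt}\|_F^2\lesssim\nu r_f,\qquad 4^{-t}E\|(I-P_{jt})A_{jt}\|^2\lessapprox r .$$

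*Proof.* We drop the subscripts. Let $L\asymp T^\lambda$ be the number of $x$-cubes of $V_t$. Since $t\le t_1$, we have $L\lesssim\nu r_f$. Since $j\ge j_0$, the matrix $A$ is block diagonal, with $L$ blocks of $O(J/L)$ rows each.

Let $e(x)$ be the $x$-factor of an element of $\chi$, and let $\psi'$ be an element of $\psi$. Subtracting a Taylor polynomial of $p(\cdot,y)$ gives
$$\Big|\int\psi'(x)e(x)p(x,y)\,dx\Big|\lesssim(L/J)^{1/2}J^{-b}.$$
By Bessel's inequality in $y$, each block has Frobenius norm $O(J^{-b})$. Hence
$$\|A\|^2\lesssim J^{-2b},\qquad\|A\|_F^2\lesssim LJ^{-2b},\tag{5}$$
which proves the first claim.

Suppose now that $JT\le N^2$, and recall that $J\lesssim Nr_p\le N$. Let $\Delta_k=\mathbb P_k\psi\chi^\top-A$ for $k=5,6$. Each use of (4) below has $z\asymp\ell$ and fails with probability $O(N^{-3})$.

Let $F$ be a fixed block diagonal matrix with the same column blocks as $A$, each block of rank $O(J/L)$. Equivalence of norms for polynomials on an $x$-cube gives
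$$\sup_x\int|F\chi(x,y)|^2dy\lesssim L\max_{\rm blocks}\|F_{\rm block}\|_F^2\lesssim J\|F\|^2 .$$
Thus both variance parameters of $\psi(F\chi)^\top$ are $O(J\|F\|^2)$, and
$$\|\Delta_kF^\top\|\lesssim\|F\|\sqrt{J\ell/N}+\ell\sqrt J\,\sup_w|F\chi(w)|/N.\tag{6}$$

Applying (4) to $\Delta_6$ gives $\|\Delta_6\|\lesssim\ell\sqrt{(J+T)/N}$. Applying it to the columns, with a union bound, shows that each has length $O(\sqrt{J\ell/N}+\ell\sqrt{JT}/N)=O(\ell)$. As $\chi(w)$ has boundedly many nonzero entries, $\sup_w|\Delta_6\chi(w)|\lesssim\ell\sqrt T$.

Use (6) first with $F=P_A$, the projection on the row space of $A$. Then use it with $k=5$ and $F=\Delta_6$, conditionally on group 6. This gives
$$\|\Delta_5P_A\|^2+\|\Delta_6P_A\|^2+\|\Delta_5\Delta_6^\top\|\le\tau:=C\ell^2(J+\sqrt{JT})/N .$$
For a unit vector $u$, we have $|u^\top\Delta_kA^\top u|\le|A^\top u|^2/4+\|\Delta_kP_A\|^2$. Therefore
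$$\tfrac12AA^\top-\tau I\ \preceq\ \hat\Gamma\ \preceq\ \tfrac32AA^\top+\tau I .$$
The $(R+1)$st eigenvalue of $AA^\top$ is at most $\|A\|_F^2/R$. It follows that $\|(I-P)A\|^2\le3\|A\|_F^2/R+4\tau$. Combining this with (5),
$$E\|(I-P)A\|^2\lessapprox J^{-2b}\min(1,T^\lambda/R)+\min(J^{-2b},\sqrt{JT}/N)+J/N.\tag{7}$$
If $JT>N^2$, then (7) holds by (5) alone.

If $Jv(T)\le r$, then $P=I$ and there is nothing to prove. Otherwise, multiply (7) by $4^{-t}=T^{-2a}$. The third term is $O(r_p)$. The second is at most $r$, because $Q_1\le r<Jv(T)$. For the first, apply $Q_2\le r$ at $J'=\min(J,2r/v(T))$. This satisfies $1\le J'\le\min(J,R)$ and $J'v(T)>r$, so the first term is also at most $r$. ∎

The next lemma shows that the unresolved part of a smooth function acts as independent noise. Let
$$T_0=n\ell,\qquad\sigma_1=T_0^{-a}\ell^{-2},\qquad\bar w=(T_0^{a/\alpha_1}x,\ T_0^{a/\alpha_2}y).$$
The map $w\mapsto\bar w$ multiplies volumes by $T_0$.

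**Lemma 5.5.** *There is a centered Gaussian field $\zeta$ on $[0,1]^d$ with the following properties.*

(a) *It satisfies (C2) with constant $M/2$, except with probability $O(T_0e^{-\ell^2/2})$.*

(b) *If $0\le p\le2$, then $E(\int\zeta(x,y)p(x,y)dy)^2\lesssim\sigma_1^2T_0^{\lambda-1}$ for every $x$.*

(c) *Let $w_1,\dots,w_n$ be distinct points, and let $0<\delta_{ii'}\le|\bar w_i-\bar w_{i'}|_\infty$. Then the covariance matrix of $(\zeta(w_i))$ dominates $\operatorname{diag}(\sigma_1^2/\omega_i)$, where*
$$\omega_i=\prod_{i'\ne i}\big(1+18\,\delta_{ii'}^{-2}1\{\delta_{ii'}\le2\}\big).\tag{8}$$

*Proof.* Let $\Theta$ be a smooth function equal to one on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. With independent standard normal variables $\xi_{ck}$, put
$$\zeta(w)=\sigma_1\sum_{c\in\mathbb Z^d}\Theta(\bar w-c)\sum_{k\in\mathbb N_0^d}2^{-|k|}\xi_{ck}(\bar w-c)^k .$$

Only $O(T_0)$ lattice points contribute. Outside an event of the probability stated in (a), all their coefficients satisfy $|\xi_{ck}|\le\ell+|k|$. The derivatives in $\bar w$ of any fixed order are then $O(\sigma_1\ell)$. The Hölder norms in $x$ and in $y$ are therefore $O(\sigma_1\ell T_0^a)=O(1/\ell)$, which proves (a).

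For fixed $x$, the integral in (b) is a sum of $O(T_0^{1-\lambda})$ independent terms, each of variance $O(\sigma_1^2T_0^{2\lambda-2})$. This proves (b).

For (c), write $(\zeta(w_i))=\sigma_1\Phi\xi$. Assign to each $i$ a lattice point $c(i)$ nearest to $\bar w_i$. Call $i'\ne i$ a neighbour of $i$ if $\bar w_{i'}\in c(i)+(-1,1)^d$. In that case $\delta_{ii'}\le2$.

Give polynomials in $\bar w-c(i)$ the submultiplicative norm $\sum_k2^{|k|}|\text{coefficient}_k|$. For each neighbour $i'$ there is an affine function of one coordinate that equals one at $\bar w_i$, vanishes at $\bar w_{i'}$, and has norm at most $3/\delta_{ii'}$. The product of these functions, multiplied by $\Theta(\bar w-c(i))$, equals one at $w_i$ and vanishes at all the other points.

Given $h\in\mathbb R^n$, combine these products with weights $h_i$. This produces a coefficient sequence $\xi$ with $\Phi\xi=h$. If $n_c$ points are assigned to $c$, each of them has at least $n_c-1$ neighbours, and $n_c\le2^{n_c-1}$. The Cauchy–Schwarz inequality, applied for each $c$, therefore gives $|\xi|^2\le\sum\omega_ih_i^2$.

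Thus $u^\top h\le|\Phi^\top u|(\sum\omega_ih_i^2)^{1/2}$ for all $u$ and $h$. Taking $h_i=u_i/\omega_i$ gives $|\Phi^\top u|^2\ge\sum u_i^2/\omega_i$. ∎

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is subadditive over products, and $H$ bounds the total variation distance. The mixtures below follow the approach of Robins *et al.* [8] to bilinear functionals. For our purpose an elementary identity suffices.

**Lemma 5.6.** *Let $P_\pm,P'_\pm$ be probability measures, and let $M_u=\frac12(P_+\otimes P'_u+P_-\otimes P'_{-u})$ for $u=\pm$. Then*
$$H^2(M_+,M_-)\le2H^2(P_+,P_-)H^2(P'_+,P'_-).$$

*Proof.* The quantity $\Delta(P,P')=\int(dP-dP')^2/(dP+dP')$ lies between $H^2$ and $2H^2$. Since $M_+\pm M_-=\frac12(P_+\pm P_-)\otimes(P'_+\pm P'_-)$, we have $\Delta(M_+,M_-)=\frac12\Delta(P_+,P_-)\Delta(P'_+,P'_-)$. ∎

*Proof of Theorem 2.1: upper bound.* We have $E\|\hat p_X-p_X\|^2\lesssim r_p$ and $|\hat m-m|\le M|\hat\mu-\mu|+M^2|\hat p_X-p_X|$. It suffices to bound the risk of $\hat\mu$.

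In Case A, condition on $\check f$ and put $J_k=2^{j_kd_1}$. The first average in (1) estimates $\int\check fp\,dy$. Its kernel acts only on $p(\cdot,y)$, so its bias is $O(J_1^{-b})$, and zero if $\beta=\infty$. Its integrated variance is $O(J_1/N)$.

The second average estimates $\int(f-\check f)p\,dy$, which has smoothness $\min(\alpha_1,\beta)$. Its bias is $O(J_2^{-a_0})$ and its integrated variance is $O(J_2(\sigma^2+\|f-\check f\|^2)/n)$. Since $\|f-\check f\|\le\|f-\tilde f\|$, Lemma 5.2 gives
$$E\|\hat m-m\|^2\le Cr_p+\ell^C\nu^{-2a_0/(2a_0+1)}.\tag{9}$$
This calculation is valid for all parameter values. In Case A the right side is $\lessapprox r_f+r_p$.

In Case B, $\mu$ has smoothness $\beta$, so omitting the levels $j\ge\max(j_0,j_1)$ costs $O(r_p)$. Since $\dim U_{j_0}\lesssim\nu r_f$, the first term of (3) has integrated variance $\lessapprox r_f$ by Lemma 5.2.

At each remaining level, the true coefficient vector is
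$$\theta_j(f)=\sum_{t\le t_0}\theta_j(h_t)+\theta_j(f-f^\circ),\qquad h_t=(\Pi_t-\Pi_{t-1})f^\circ .$$
Here $\|h_t\|\lesssim2^{-t}$ and $\|h_t\|_\infty\lesssim1$. There are $O(\ell^2)$ terms in all, so it suffices to estimate each with mean squared error $\lessapprox r$.

For $t>t_1$ the error is $|\theta_j(h_t)|^2\lesssim r_f$. For $t\le t_1$, write the error as
$$P_{jt}(\hat\theta_j-\theta_j)(\hat h_t)+P_{jt}A_{jt}(\hat h_t-h_t)-(I-P_{jt})A_{jt}h_t.\tag{10}$$
The projection, the first stage and group 7 are mutually independent. By Lemma 5.3, $\sup_wE\hat h_t(w)^2\lessapprox1+T/\nu$. The first term of (10) therefore has second moment
$$\lessapprox\min(R_t,C_0J)\,\frac{1+T/\nu}N\lesssim\frac JN+R_tv(T)\lesssim r .$$
The second has second moment at most $\|A_{jt}\|_F^2[\hat f-f^\circ]^2\lessapprox r_f$. Lemma 5.4 bounds the third.

It remains to treat $\theta_j(f-f^\circ)$. For $t\ge t_0$ we have $v(T)\gtrsim1/(\nu\ell^2)$, so $P_j^*$ has rank $\lessapprox r\nu$. Lemma 5.2 then gives
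$$E|P_j^*\{\Lambda(\psi_j)-\theta_j(f)\}|^2\lessapprox r.$$
The vector $P_j^*\{\hat\theta_j(\hat f)-\theta_j(f^\circ)\}$ is zero if $t_0>t_1$. Otherwise it is bounded in the same way as the first two terms of (10), with $t=t_0$.

Finally, write $f-f^\circ=\sum_{t\ge t_0}g_t$, where $g_{t_0}=\Pi_{t_0}f-f^\circ$ and $g_t=(\Pi_t-\Pi_{t-1})f$ for $t>t_0$. Then $g_t\in V_t$ and $\|g_t\|\lesssim2^{-t}$, so
$$|(I-P_j^*)\theta_j(f-f^\circ)|\lesssim\sum_{t_0\le t\le t_1}2^{-t}\|(I-P_{jt})A_{jt}\|+2^{-t_1}.$$
Lemma 5.4 completes the upper bound. ∎

*Proof of Theorem 2.1: lower bound.* Let $\eta$ be a nonzero smooth function supported in the open unit cube of the appropriate dimension. Choose it with $|\eta|\le1$ and odd under reflection of the first coordinate about $1/2$. Let $\eta_I$ be its copy rescaled to a cube $I$.

We use Assouad's lemma [13, Section 2.7] in the following form. Let $u_I$ be independent random signs, indexed by disjoint cubes whose total volume is bounded below. Suppose that, for each $I$, the laws of the data given $u_I=1$ and $u_I=-1$ are within total variation distance $1/2$. Then the Bayes risk for estimating $h\sum u_I\eta_I$ is $\gtrsim h^2$. Below, $c$ denotes sufficiently small positive constants.

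*Step 1: the term $r_p$.* Take $Z=c\eta(Y)$ and $p=1+\rho\sum_Iu_I\eta_I(x)\eta(y)$, with $J\asymp N^{1/(2b+1)}$ cubes and $\rho=cJ^{-b}$. Changing one sign gives $H^2\lesssim N\rho^2/J$, which is small. Hence
$$\mathcal R\gtrsim r_p.\tag{11}$$
For $\beta=\infty$, use the two densities $1\pm cN^{-1/2}\eta(y)$.

*Step 2: reduction to independent noise.* Put $\sigma_0^2=\sigma^2+\sigma_1^2$ and $\nu_0=n/\sigma_0^2$, so that $\nu\le\nu_0\lessapprox\nu$. In the rest of the proof, $r_f$, $v$, $Q_1$ and $Q_2$ are computed with $\nu_0$ in place of $\nu$. This changes them only by powers of $\ell$.

Each prior below draws $(p,f_0)$ such that $X$ is uniform, $1/2\le p\le2$, and $f_0$ satisfies (C2) with constant $M/2$. We take $f=f_0+\zeta$, with $\zeta$ the independent field of Lemma 5.5, and use $N(0,\sigma^2)$ errors.

Let $m_0=\int f_0p\,dy$ and $L_0=T_0^\lambda$. By Lemma 5.5(b),
$$E\|m-m_0\|^2\lesssim\min\{L_0^{-2a_1},\ L_0/(\nu_0\ell)\}\le(\nu_0\ell)^{-2a_1/(2a_1+1)}=o(r_f).$$
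Estimators may be assumed bounded by $M$. Lemma 5.5(a) therefore gives
$$\mathcal R\ge\tfrac12\inf_{\hat m}E\|\hat m-m_0\|^2-o(r_f).\tag{12}$$

For the priors of Step 4, certain $x$-cubes will be called active. If $X_i$ lies in an active cube, we pair $W_i$ with its image under the reflection of that cube. Otherwise we pair it with itself. Let $\mathcal A$ record these unordered pairs for $i\le N$. For every density used, $\mathcal A$ has the same law as under $p\equiv1$.

For $i,i'\le n$, let $\delta_{ii'}$ be the smallest rescaled distance $|\bar w-\bar w'|_\infty$ between a member of pair $i$ and a member of pair $i'$. Define $\omega_i$ by (8); it is a function of $\mathcal A$. By Lemma 5.5(c), the conditional covariance of the responses given $(p,f_0)$ and the design dominates $\operatorname{diag}(\sigma_0^2/\omega_i)$. The responses can therefore be simulated, without knowledge of $(p,f_0)$, from the design and
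$$Z_i'=f_0(W_i)+\sigma_0\omega_i^{-1/2}\xi_i,$$
where the $\xi_i$ are independent standard normal variables. It suffices to bound the Bayes risk in (12) for these observations.

Let $\mathcal G$ be the event that all $\delta_{ii'}\ge1/n$. Since $d\ge2$, its complement has probability $O(n^{2-d}/T_0)=o(1)$. On $\mathcal G$, we have $\omega_i=\prod_{i'\ne i}(1+k_{ii'})$ with $k_{ii'}=18\delta_{ii'}^{-2}1\{1/n\le\delta_{ii'}\le2\}$. Given either of the two pairs, the expectation of $k_{ii'}$ is at most
$$\frac C{T_0}\int_{1/n\le|z|_\infty\le2}|z|_\infty^{-2}dz\lesssim\frac\ell{T_0}=\frac1n.\tag{13}$$
By independence, given pair $i$, the product of any collection of the factors $1+k_{ii'}$ has bounded expectation.

*Step 3: the term $r_f$.* Take $p\equiv1$, no active cubes, and $f_0=cJ^{-a_1}\sum u_I\eta_I(x)$ with $J\asymp\nu_0^{1/(2a_1+1)}$. Given the design and the other signs, changing $u_I$ gives
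$$H^2\lesssim c^2J^{-2a_1}\sigma_0^{-2}\sum_{i\le n:\,X_i\in I}\omega_i .$$
Its expectation on $\mathcal G$ is $O(c^2)$. Assouad's lemma and (12) give $\mathcal R\gtrsim r_f$.

*Step 4: the terms $Q_1$ and $Q_2$.* Fix $(J,T)$. If $J\lesssim T^\lambda$, both minima are $O(\min(T^{-2a},T^\lambda/\nu_0))=O(r_f)$. We may therefore assume that $J/T^\lambda$ exceeds a large constant.

Changing $J$ by a bounded factor, choose three dyadic partitions:

- $L\asymp T^\lambda$ large $x$-cubes $S$;
- $J\ge4^{d_1}L$ small $x$-cubes $I$;
- $K\asymp T^{1-\lambda}$ $y$-cubes $D$.

Let $\vartheta_S$ be a rescaled smooth cutoff, supported in $S$ and equal to one on the concentric cube of half the side. The cubes $I$ in this central part are the active ones. Each $S$ contains $R=2^{-d_1}J/L$ of them. Put
$$p=1+\rho\sum_{I\ {\rm active}}\sum_D\varepsilon_{ID}\,\eta_I(x)\eta_D(y),\qquad f_0=\phi\sum_{S,D}z_{SD}\,\vartheta_S(x)\eta_D(y),$$
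where $\phi=cT^{-a}$, $\rho\le cJ^{-b}$, $\varepsilon_{ID}=\pm1$ and $|z_{SD}|\le1$. These satisfy (C1) and the requirements of Step 2. Writing $S$ for the large cube containing $I$,
$$m_0(x)=\|\eta\|^2\rho\phi\sum_{I\ {\rm active}}\eta_I(x)\,\frac1K\sum_D\varepsilon_{ID}z_{SD}.\tag{14}$$

We use two priors, each with independent signs $u_I$.

- *Prior 1.* The $z_{SD}$ are independent signs, and $\varepsilon_{ID}=u_Iz_{SD}$.
- *Prior 2.* The $\varepsilon_{ID}$ are independent signs, and $z_{SD}=\sin(R^{-1/2}\sum_Iu_I\varepsilon_{ID})$, the sum being over the active $I\subset S$.

Given $\mathcal A$, an observation in an active $I\times D$ is determined by one bit, with probabilities $\frac12+O(\rho)$ that depend only on $\varepsilon_{ID}$. The value $f_0(W_i)$ does not depend on this bit. Hence, given $\mathcal A$ and the parameters, all the bits and all the $Z_i'$ are independent.

Fix an active $I\subset S$. Reveal the other signs $u_{I'}$ and, under Prior 2, all $\varepsilon_{I'D}$ with $I'\ne I$. Only the boxes $S\times D$ then carry information about $u_I$, and they are independent given $u_I$. Each has one hidden sign, which is $z_{SD}$ under Prior 1 and $\varepsilon_{ID}$ under Prior 2.

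Every informative observation in the box depends either on the hidden sign or on its product with $u_I$. The second kind consists of the bits in $I\times D$ under Prior 1, and of the responses under Prior 2. So Lemma 5.6 applies to each box.

Let $N_D$ and $N_D'$ count the observations in $I\times D$ and $(S\setminus I)\times D$. Let $\Omega_D$ be the sum of $\omega_i$ over those $i\le n$ with $W_i\in S\times D$. The conditional squared Hellinger distances for the two priors satisfy
$$H_1^2\lesssim\sum_D\rho^2N_D\Big(\rho^2N_D'+\frac{\phi^2\Omega_D}{\sigma_0^2}\Big),\qquad H_2^2\lesssim\sum_D\rho^2N_D\,\frac{\phi^2\Omega_D}{R\sigma_0^2}.$$
Clearly $E\sum_DN_DN_D'\lesssim N^2/(JT)$. We claim that
$$E\Big(1_{\mathcal G}\sum_DN_D\Omega_D\Big)\lesssim\frac nJ\Big(1+\frac NT\Big).\tag{15}$$

To see this, expand over an index $i$ counted in $\Omega_D$ and an index $i'$ counted in $N_D$, and integrate out all other points by (13). The terms with $i'=i$ contribute $O(n/J)$. For $i'\ne i$ there remains the factor $1+k_{ii'}$, where $k_{ii'}=0$ if $i'>n$. The summand $1$ contributes $O(nN/(JT))$. For the summand $k_{ii'}$, keep only the restriction $X_{i'}\in I$ and apply (13) to pair $i$. This contributes $O(n^2\cdot J^{-1}\cdot n^{-1})$, and (15) follows.

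Consequently
$$E1_{\mathcal G}H_1^2\lesssim\frac{\rho^4N^2}{JT}+\frac{\rho^2\phi^2}{Jv(T)},\qquad E1_{\mathcal G}H_2^2\lesssim\frac{\rho^2\phi^2}{RJv(T)} .$$
The law of $\mathcal A$ and the revealed signs does not depend on $u_I$. The total variation distance under Prior $k$ is therefore at most $o(1)+(E1_{\mathcal G}H_k^2)^{1/2}$.

Under Prior 1, the average over $D$ in (14) equals $u_I$. Choose
$$\rho^2=c\min\{J^{-2b},\ Jv(T)/\phi^2,\ \sqrt{JT}/N\}.$$
The Bayes risk is then $\gtrsim\rho^2\phi^2$. With (12) and Step 3, this gives $\mathcal R\gtrsim Q_1$.

Under Prior 2, given $u$, the same average has variance at most $1/K$ and mean
$$u_I\sin(R^{-1/2})\cos^{R-1}(R^{-1/2}),$$
whose modulus is of order $R^{-1/2}$. Choose $\rho^2=c\min\{J^{-2b},RJv(T)/\phi^2\}$. Assouad's lemma, applied to $E(m_0\mid u)$, bounds the Bayes risk for $m_0$ below by $\rho^2\phi^2(c/R-C/K)$. Since $K/R\asymp T/J$, if $T/J$ exceeds a large constant this is
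$$\gtrsim\min\{J^{-2b-1}T^{\lambda-2a},\ Jv(T)\},$$
which is at least the minimum in $Q_2$.

It remains to consider $T\lesssim J$. Let $z$ be the minimum in $Q_2$, and suppose $z>\max(r_f,r_p)$. Its second entry forces $J/N<r_p$ and $T^\lambda/\nu_0<r_f$. Multiplying its first and third entries gives
$$z^2\le T^\lambda v(T)\lesssim(T^\lambda/\nu_0)(J/N)\le r_fr_p .$$
So this case is covered by Steps 1 and 3, and $\mathcal R\gtrsim Q_2$. Lemma 5.1 completes the proof. ∎

*Proof of Theorem 2.2.* The risk bound in (i) is (9). In Case A, $r_0\le\nu^{-2b/(2b+1)}\lesssim r_f+r_p$. Also $\nu\ge n/2$, so $N=n$ belongs to Case A.

For the upper bound in (ii), both $\mu$ and $p_X$ have smoothness $\min(\alpha_1,\beta)$. The ratio of their projection estimators, with truncated denominator, attains the stated rate. If $\beta\le\alpha_1$, the lower bound is (11) with $N=n$.

If $\alpha_1<\beta$, take $p\equiv1$ and
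$$Z=Y^{(1)}+h(X)\vartheta(Y^{(1)}),\qquad h=cJ^{-a_1}\sum_Iu_I\eta_I .$$
Here $Y^{(1)}$ is the first coordinate of $Y$, and $\vartheta\ge0$ is a nonzero smooth function supported in $(0,1)$. Given $X=x$, the response has density $1+O(|h(x)|)$ on $[0,1]$, and $m=\frac12+h\int\vartheta$. Changing one sign gives $H^2\lesssim c^2nJ^{-2a_1-1}$ for the sample without $Y$. Assouad's lemma with $J\asymp n^{1/(2a_1+1)}$ proves (ii).

Part (iii) follows from (i), (ii) and Theorem 2.1, since $\nu\asymp n^{1+2\min(s,a)}$. ∎

*Proof of Theorem 2.3.* Here $r_p=1/n$ and $r_f=n^{-e}$, with
$$e=\Big(1+\frac{2\alpha}d\Big)\frac{2\alpha}{2\alpha+d_1}.$$
The difference $e-1$ has the sign of $4\alpha^2-d_1d$. If it is positive, (9) and (11) give $\mathcal R\asymp1/n$. If it is negative, apply the lower bound of Theorem 2.1. ∎
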